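# Global optimality and Gaussian domination for multiple precision matrices under shared support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiplicative Graphical Lasso (Mglasso) writes $L$ precision matrices as $\Omega_l=\Theta\odot\Gamma_l$. Bhowal, Paul, Basak and Das (2026) bound the error of a local minimizer, given the true edge set, when $|\Theta_{ij}|\gtrsim\delta^{1/4}$ and $|\Gamma_{l,ij}-1|\lesssim\delta^{1/4}$ on every edge. Here $\delta$ is the entrywise error of the sample covariances. We strengthen this theorem in two ways. First, under the same tail conditions, we prove it for the global minimizer over a spectral ball, with the edge set unknown. The two restrictions are replaced by $|\Theta_{ij}|\gtrsim\delta\max_l\Gamma_{l,ij}^2$, whose order we show to be necessary. Irrepresentability is needed only on average over the populations, and the minimizer solves an explicit convex problem. Second, for Gaussian data and a given edge set of degree $d$, we construct an unbiased refit. Up to a negligible additive term, its entire error is dominated in convex order by $1+o(1)$ times the Gaussian law with the Cramér–Rao covariance. This gives the efficient constant in the supremum norm and in every other norm at once. It needs only bounded eigenvalues and $n\gg d+\log(pL)$ observations per population, in place of $n\gtrsim d^2\log p$.

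**Keywords:** Precision matrix; Shared support; Nonconvex penalty; Global minimizer; Convex order.

## 1 Introduction

The zeros of a Gaussian precision matrix describe conditional independence. When the dimension $p$ exceeds the sample size $n$, they also make estimation possible. The difficulty is then governed by the maximum number $d$ of nonzero entries in a row.

For one population, Ravikumar et al. (2011) proved that the graphical lasso has entrywise error of order $\kappa_\eta\sqrt{\log p/n}$, under irrepresentability and $n\gtrsim d^2\log p$. The factor $\kappa_\eta$ is the $\ell_\infty$-operator norm of an inverse Hessian. Loh and Wainwright (2017) removed irrepresentability by combining nonconvex penalties with a spectral constraint, but kept this factor and this sample size. The estimators of Ren et al. (2015) and Janková and van de Geer (2015) are entrywise asymptotically normal without knowledge of the graph. Their variance is $\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2$, that of the unrestricted model. For a known graph, Wiesel and Hero (2012) invert local sample covariances. Meng et al. (2014) show, in fixed dimension, that larger neighborhoods bring the variance closer to that of maximum likelihood.

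For several populations, Guo et al. (2011) and Danaher et al. (2014) introduced penalties that favor a common support. Bhowal et al. (2025) analyzed the group graphical lasso under irrepresentability in each population. Ren et al. (2019) test linear combinations across populations, with the graph unknown, when $n\gg d^2(L+\log p)^2/L$. Our starting point is Theorem 3.4 of Bhowal et al. (2026) on Mglasso. It concerns the minimizer in a small ball around the truth, and it assumes that the edge set has been identified. It also requires the relative differences between populations to tend to zero, which excludes any fixed heterogeneous model.

Theorem 1 below removes these three restrictions and weakens irrepresentability to an averaged condition. Theorem 2 shows that the remaining condition on edge strengths has the right order. These results concern Mglasso, whose rate is shared by other penalized estimators. Theorem 3 goes beyond the bounds quoted above once the edge set is identified. It replaces $\kappa_\eta$ by the efficient standard deviation, lowers the sample size to $n\gg d+\log(pL)$, and covers all Lipschitz convex losses with one estimator. The number of parameters may be $e^{o(n)}$.

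Section 2 defines the estimators, Section 3 states the results, and Section 4 works through two examples. The proofs of the theorems are in the supplementary material.

## 2 The estimators

### 2.1 Problem setup

Population $l\le L$ supplies $n_l$ independent centered observations with covariance $\Sigma_l^0=(\Omega_l^0)^{-1}$. The populations are independent, $S_l$ is the sample second moment matrix, and $n=\min_ln_l$. Let $E$ be the set of pairs $e=(i,j)$, diagonal included, at which some $\Omega^0_l$ is nonzero. Put $N_i=\{j:(i,j)\in E\}$ and $d=\max_i|N_i|$.

Equip $\mathbb R^L$ with $\langle x,y\rangle_L=L^{-1}\sum_lx_ly_l$ and the associated norm $|\cdot|_L$. For a tuple $\Omega=(\Omega_l)_l$, write
$$\omega_e=(\Omega_{l,e})_l,\qquad \Theta_e=\langle\omega_e,\mathbf 1\rangle_L,\qquad s_e=|\omega_e-\Theta_e\mathbf 1|_L,\qquad \Gamma_{l,e}=\Omega_{l,e}/\Theta_e .$$
The Mglasso objective, divided by $L$, is
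$$Q(\Omega)=Q_0(\Omega)+\mu\sum_e\frac{s_e^2}{\Theta_e^2},\qquad Q_0(\Omega)=\frac1L\sum_l\{\operatorname{tr}(S_l\Omega_l)-\log\det\Omega_l\}+\lambda\sum_{i\ne j}|\Theta_{ij}|.$$
Our $\lambda$ is the $\lambda/L$ of Bhowal et al. (2026). When $\Theta_e=0$, the ratio is $0$ if $\omega_e=0$ and $+\infty$ otherwise, as the factorization $\Omega_l=\Theta\odot\Gamma_l$ requires. When $\Theta_e\neq0$, the gradient of $\mu s_e^2/\Theta_e^2$ for $\langle\cdot,\cdot\rangle_L$ has coordinates
$$M_{l,e}=\frac{2\mu(\Omega_{l,e}-\Theta_e)}{\Theta_e^2}-\frac{2\mu s_e^2}{\Theta_e^3}=\frac{2\mu}{\Theta_e}\Big(\Gamma_{l,e}-\frac1L\sum_k\Gamma_{k,e}^2\Big).\tag{1}$$
As in Loh and Wainwright (2017), we minimize over a spectral ball,
$$\mathcal D=\{\Omega:\ 0\prec\Omega_l\preceq\Lambda I\text{ for all }l\}.$$
This set involves neither $E$ nor a neighborhood of the truth.

### 2.2 A convex minorant of the objective

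The nonconvex penalty is a supremum of quadratics. In all cases, including $\Theta_e=0$,
$$\mu\frac{s_e^2}{\Theta_e^2}=\sup_{z\perp\mathbf 1}q_z(\omega_e),\qquad q_z(\omega_e)=\langle z,\omega_e\rangle_L-\frac{|z|_L^2\,\Theta_e^2}{4\mu}.$$
Set $\sigma=\sqrt\mu/\Lambda$, and define $Q^\sigma\le Q$ by restricting each supremum to $|z|_L\le\sigma$. The penalty is unchanged where $2\mu s_e\le\sigma\Theta_e^2$. Elsewhere it becomes $\sigma s_e-\Theta_e^2/(4\Lambda^2)$.

On $\mathcal D$, the function $Q_0$ is $\Lambda^{-2}$-strongly convex for the norm $(\sum_e|\omega_e|_L^2)^{1/2}$. For $|z|_L\le\sigma$, the Hessian of $q_z$ is at least $-\Lambda^{-2}/2$. Hence $Q_0+\sum_eq_{z_e}$ is strongly convex whenever all $|z_e|_L\le\sigma$, and so is the supremum $Q^\sigma$.

**Lemma 1** (Certificate of global optimality). *Let $\hat\Omega\in\mathcal D$ have $Q(\hat\Omega)<\infty$. Put $g_l=S_l-\hat\Omega_l^{-1}$ and $\bar g=L^{-1}\sum_lg_l$. Suppose that*

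1. *$g_{l,e}+\lambda\operatorname{sign}(\hat\Theta_e)\mathbb I(i\neq j)+M_{l,e}(\hat\Omega)=0$ for all $l$ when $\hat\Theta_e\ne0$;*
2. *$|\bar g_e|\le\lambda$ when $\hat\Theta_e=0$;*
3. *$|g_{l,e}|\le\sigma$ for all $l$ and $e$.*

*Then $\hat\Omega$ is the unique minimizer over $\mathcal D$ of both $Q$ and $Q^\sigma$.*

*Proof.* Let $z_e=(\bar g_e-g_{l,e})_l$, so that $z_e\perp\mathbf 1$ and $|z_e|_L\le\sigma$. Put $\tilde Q=Q_0+\sum_eq_{z_e}$. Then $\tilde Q\le Q^\sigma\le Q$.

If $\hat\Theta_e\ne0$, condition 1 and (1) give $z_e=2\mu(\hat\omega_e-\hat\Theta_e\mathbf 1)/\hat\Theta_e^2$. At $\hat\omega_e$, the function $q_{z_e}$ therefore has value $\mu\hat s_e^2/\hat\Theta_e^2$ and gradient $(M_{l,e})_l$.

If $\hat\Theta_e=0$, then $\hat\omega_e=0$, and $q_{z_e}$ has value $0$ and gradient $z_e$. The smooth part of $\tilde Q$ has gradient $\bar g_e\mathbf 1$ in this coordinate. By condition 2, a subgradient of $\lambda|\Theta_e|$ cancels it.

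Thus $\hat\Omega$ is the unique minimizer of the strongly convex function $\tilde Q$, and $\tilde Q(\hat\Omega)=Q(\hat\Omega)$. ∎

### 2.3 Refitting on a given edge set

Let $\mathcal M$ be the space of $p\times p$ matrices supported on $E$, and let $\mathcal S$ be its subspace of symmetric matrices. Let $\Pi$ be the projection onto $\mathcal S$ for the trace inner product. For $\Sigma\succ0$, define the positive definite operator $\eta_\Sigma(A)=\Pi(\Sigma A\Sigma)$ on $\mathcal S$.

Fix a population, and split its observations into three folds whose sizes $m_1,m_2,m_3$ differ by at most one. From the data matrix $X$ of fold $k$, compute the following.

1. The matrix $S^{(k)}=X^TX/m_k$.
2. The pilot $\Omega^{(k)}=\Pi\tilde\Omega$, where column $i$ of $\tilde\Omega\in\mathcal M$ is given on $N_i$ by
$$\tilde\omega_i=(m_k-|N_i|-1)(X_{N_i}^TX_{N_i})^{-1}e_i.\tag{2}$$
3. The matrix $\Sigma^{(k)}$, obtained by clipping the eigenvalues of $\Omega^{(k)}$ to $[L_1,1/L_1]$ and inverting. Here $L_1$ is the bound in Assumption 1 below.

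With indices taken modulo 3, the refit is
$$\Omega_l^\star=\sum_{k=1}^3\frac{m_k}{n_l}\Big[\Omega^{(k+1)}-\eta_{\Sigma^{(k+2)}}^{-1}\Pi\big\{(S^{(k)}\Omega^{(k+1)}-I)\Sigma^{(k+2)}\big\}\Big].\tag{3}$$
It is computable in polynomial time.

**Remark 1.** The pilot is a rescaling of the local estimator of Wiesel and Hero (2012). Formula (3) is a one-step correction in the sense of Le Cam. It uses the linear identity $\mathbb E(S\Omega-I)=0$, which also underlies score matching (Forbes and Lauritzen, 2015). Estimating two nuisance quantities on separate folds follows Newey and Robins (2018).

## 3 Asymptotics

### 3.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $|||\cdot|||_\infty$ for the spectral, Frobenius, entrywise supremum and maximum row sum norms. With $\eta_l=\Sigma_l^0\otimes\Sigma_l^0$, put
$$\kappa_{\Sigma_l}=|||\Sigma_l^0|||_\infty,\qquad\kappa_{\eta_l}=|||(\eta_{l,EE})^{-1}|||_\infty,\qquad\Psi_l=\eta_{l,E^cE}(\eta_{l,EE})^{-1},\qquad\psi=\max\{1,\max_l|||\Psi_l|||_\infty\}.$$
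The vector $\zeta\in\mathbb R^E$ equals $\operatorname{sign}(\Theta^0_{ij})$ off the diagonal and $0$ on it.

### 3.2 Tail conditions

Fix $\gamma>2$. Let $\delta>0$ satisfy $\mathbb P(|S_{l,ij}-\Sigma^0_{l,ij}|>\delta)\le p^{-\gamma}$ for all $l,i,j$. The tail conditions of Bhowal et al. (2026) provide such a number, namely their $\max_l\delta_f(n_l,p^\gamma)$. By a union bound, with probability at least $1-L/p^{\gamma-2}$,
$$\max_l\|S_l-\Sigma_l^0\|_\infty\le\delta.\tag{4}$$
Theorem 1 uses nothing else about the distribution.

### 3.3 Main result for Mglasso

**Assumption 1** (Bounded eigenvalues). The eigenvalues of each $\Omega_l^0$ lie in $[L_1,1/L_1]$.

**Assumption 2** (Averaged irrepresentability). For some $\alpha\in(0,1]$, $\|L^{-1}\sum_l\Psi_l\zeta\|_\infty\le1-\alpha$.

Bhowal et al. (2026) assume $|||\Psi_l|||_\infty\le1-\alpha$ for every $l$. That implies Assumption 2 and $\psi=1$.

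**Theorem 1.** *Let Assumptions 1 and 2 hold. Take*
$$\Lambda\ge2/L_1,\qquad\lambda=8\psi\delta/\alpha,\qquad\mu\ge(2\psi\Lambda\lambda)^2,$$
*and put $r_l=\kappa_{\eta_l}(3+8\psi/\alpha)\delta$ and $r=\max_lr_l$. Suppose that the sample sizes are large enough for*
$$3d\kappa_{\Sigma_l}r_l\le1,\qquad\tfrac32d\kappa_{\Sigma_l}^3r_l^2\le\delta\qquad(l\le L),\tag{5}$$
*and that*
$$|\Theta_e^0|\ge\max\Big\{2r,\ \frac{48\mu}{\delta}\max_l(\Gamma_{l,e}^0)^2\Big\}\qquad(e\in E).\tag{6}$$
*Then, with probability at least $1-L/p^{\gamma-2}$:*

1. *$Q$ has a unique global minimizer $\hat\Omega$ over $\mathcal D$, which is also the minimizer of the convex function $Q^\sigma$;*
2. *$\|\hat\Omega_l-\Omega_l^0\|_\infty\le r_l$ for every $l$;*
3. *every $\hat\Omega_l$ vanishes off $E$, and $\operatorname{sign}\hat\Theta=\operatorname{sign}\Theta^0$.*

For $\psi=1$, the radius $r_l$ is smaller than the earlier bound $2\kappa_{\eta_l}(1+8/\alpha)\delta$.

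#### 3.3.1 Sub-Gaussian distributions

For sub-Gaussian coordinates one may take $\delta\asymp\sqrt{\log p/n}$ (Ravikumar et al., 2011, Lemma 1). Suppose that $\kappa_{\Sigma_l},\kappa_{\eta_l},\psi,\Lambda$ and $1/\alpha$ are bounded, and take the smallest admissible $\mu$, which has order $\delta^2$. Then (5) reads $n\gtrsim d^2\log p$, as before, and (6) reads
$$|\Theta_e^0|\gtrsim\sqrt{\log p/n}\ \max_l(\Gamma_{l,e}^0)^2.\tag{7}$$
The earlier theorem needs $|\Theta_e^0|\gtrsim(\log p/n)^{1/8}$ and $|\Gamma_{l,e}^0-1|\lesssim(\log p/n)^{1/8}$. Condition (7) allows the factors $\Gamma^0_{l,e}$ to change sign and to diverge. Its order cannot be improved by any tuning, even tuning that depends on the data.

**Theorem 2.** *Consider two Gaussian populations with $n_1=n_2=n$. Let $p\to\infty$, $\Lambda\ge2$ and $\delta_n=\sqrt{\log p/n}$. Let $\Omega_1^0,\Omega_2^0$ have unit diagonal and only the edges*
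$$\Omega_{1,12}^0=\theta\Gamma,\qquad\Omega_{2,12}^0=\theta(2-\Gamma),\qquad\Omega_{1,34}^0=\Omega_{2,34}^0=\tfrac12,$$
*where $\Gamma\ge1$, $\theta\ge\delta_n$ and $\theta\Gamma\le1/2$. Suppose that $\theta/(\delta_n\Gamma^2)\to0$, and fix $K_0>0$. With probability tending to one, there are no $\lambda,\mu>0$ for which a global minimizer of $Q$ over $\mathcal D$ vanishes off $E$ and satisfies $\max_l\|\hat\Omega_l-\Omega_l^0\|_\infty\le K_0\delta_n$.*

### 3.4 Main result for the refit

Now let the data be Gaussian and, as in the earlier theorem, let $E$ be given. The Fisher information of one observation from population $l$ is $\eta_{\Sigma_l^0}/2$. Let $G=(G_l)_l$ have independent components $G_l\sim N(0,2\eta_{\Sigma_l^0}^{-1})$ in $\mathcal S$. Restricting a model can only lower the Cramér–Rao bound, so
$$v_{l,ij}:=\operatorname{Var}(G_{l,ij})\le\Omega^0_{l,ii}\Omega^0_{l,jj}+(\Omega_{l,ij}^0)^2\le2L_1^{-2}.$$

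**Theorem 3.** *Under Assumption 1, there are constants $c,C>0$, depending only on $L_1$, with the following property. Let $t\ge\log(npL)$, and suppose that $\rho:=\sqrt{(d+t)/n}\le c$. Then $D=(\sqrt{n_l}(\Omega_l^\star-\Omega_l^0))_l$ has mean zero, and*
$$\mathbb E\,\phi(D)\le\mathbb E\,\phi\big((1+C\rho)G\big)+e^{-t}$$
*for every convex $\phi:\mathcal S^L\to\mathbb R$ that is 1-Lipschitz for the norm $(\sum_l\|A_l\|_F^2)^{1/2}$.*

There is no condition on irrepresentability, edge strength, heterogeneity, $\kappa_{\Sigma_l}$ or $\kappa_{\eta_l}$.

**Corollary 1.** *In the setting of Theorem 3, after adjusting $c$ and $C$, the following hold.*

1. *For every seminorm $\mathcal N$ on $\mathcal S^L$, $\ \mathbb E\,\mathcal N(D)\le(1+C\rho)\,\mathbb E\,\mathcal N(G)$.*
2. *Take $t=\gamma\log(npL)$, $u=\sqrt{2\gamma\log(pL)}$ and $\vartheta=3u/(L_1\sqrt n)$. Let $\Theta^\star=L^{-1}\sum_l\Omega_l^\star$. Let $\Omega_l^\dagger$ be $\Theta^\star$ plus the entrywise soft thresholding of $\Omega_l^\star-\Theta^\star$ at level $\vartheta$. With probability at least $1-8(pL)^{2-\gamma}$, for all $l$ and $e$,*
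$$|\Omega_{l,e}^\star-\Omega_{l,e}^0|\le(1+C\rho)\,u\sqrt{v_{l,e}/n_l},$$
$$|\Omega_{l,e}^\dagger-\Omega_{l,e}^0|\le\frac{\vartheta}{2\sqrt L}+\min\{|\Omega_{l,e}^0-\Theta_e^0|,\,2\vartheta\}.$$

The last bound gains a factor $\sqrt L$ at every entry where a population is close to the average. The leading constant $1$ in part 1 cannot be lowered by any estimator, already for fixed $p$ and $L$, by the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11).

**Remark 2.** If the refit is run on an estimate $\hat E$, it coincides with (3) on the event $\hat E=E$. Part 2 therefore holds with additional failure probability $\mathbb P(\hat E\ne E)$, even when $\hat E$ uses the same data. Theorem 1 supplies one such estimate, the support of $\hat\Theta$.

## 4 Applications

### 4.1 A chain on which both populations violate irrepresentability

Take the chain $1-2-3$ with unit variances and correlation $\varrho_l$ on both edges, where $\varrho_1=0.8$ and $\varrho_2=-0.6$. The edge entries are $-\varrho_l/(1-\varrho_l^2)$, so $\zeta=-1$ on both edges.

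The matrix $\Psi_l$ is the derivative of $\Sigma_{E^c}$ with respect to $\Sigma_E$ within the model. Since $\Sigma_{13}=\Sigma_{12}\Sigma_{23}/\Sigma_{22}$, we get $(\Psi_l\zeta)_{13}=-2\varrho_l$. These values are $-1.6$ and $1.2$, so irrepresentability fails in both populations. Their average is $-0.2$, so Assumption 2 holds with $\alpha=0.8$. Theorem 1 applies to any number of independent copies of this chain once $\delta$ is below a constant.

### 4.2 A star

Let $x_0,\epsilon_1,\dots,\epsilon_k$ be independent standard normals and $x_j=bx_0+\epsilon_j$, with $b>0$ and $q=kb^2$ fixed. Assumption 1 holds uniformly in $k$. The regression coefficients and the error precisions are orthogonal parameters, and the delta method gives
$$v_{0j}=1+2b^2,\qquad v_{jj}=2,\qquad v_{00}=2+4q+2q^2/k,\qquad\operatorname{Cov}(G_{00},G_{0j})=-2(b+b^3).$$
The last identity implies $\kappa_\eta\ge2\sqrt{kq}$. Any bound proportional to $\kappa_\eta\delta$ thus has order at least $\sqrt{k\log k/n}$. For $n\gg k\to\infty$, Corollary 1 bounds the expected supremum norm error by $(2+o(1))\sqrt{\log k/n}$. On the edges, the unrestricted variance $1+q+b^2$ exceeds $v_{0j}$ by a factor tending to $1+q$.

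## 5 Conclusion

With $\mu$ of order $\delta^2$, Mglasso can be minimized globally by convex programming, and it tolerates heterogeneity up to the order in (7). For Gaussian data, the refit then has essentially the risk of the efficient Gaussian limit for every Lipschitz convex loss.

Some limitations remain. Theorem 1 keeps a spectral constraint and the sample size $d^2\log p$, and its tuning involves the unknown $\alpha$ and $\psi$. Theorem 3 needs Gaussian data and the edge set, and its sample size does not include the cost of finding that set.

## SUPPLEMENTARY MATERIAL

### A.1 Proof of theorems

**Proof of Theorem 1.** We build a primal–dual witness as in Ravikumar et al. (2011), and then apply Lemma 1. Work on the event (4), and put $W_l=S_l-\Sigma_l^0$. Let
$$\mathcal B=\{\Delta\in\mathcal S^L:\|\Delta_l\|_\infty\le r_l\text{ for all }l\}.$$
For $\Delta\in\mathcal B$, (5) gives $\|\Delta_l\|\le dr_l\le\lambda_{\min}(\Omega_l^0)/3$. Hence $\Omega^0+\Delta\in\mathcal D$. Define
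$$R_l=(\Omega_l^0+\Delta_l)^{-1}-\Sigma_l^0+\Sigma_l^0\Delta_l\Sigma_l^0.$$
Lemma 5 of Ravikumar et al. (2011) states that $\|R_l\|_\infty\le\frac32d\kappa_{\Sigma_l}^3\|\Delta_l\|_\infty^2$ whenever $\Delta_l\in\mathcal S$ and $3d\kappa_{\Sigma_l}\|\Delta_l\|_\infty\le1$. So $\|R_l\|_\infty\le\delta$ by (5).

For $e\in E$, let $\Gamma_*=\max_l|\Gamma_{l,e}^0|\ge1$. At $\Omega^0+\Delta$, condition (6) shows that $\Theta_e$ has the sign of $\Theta^0_e$, that $|\Theta_e|\ge|\Theta_e^0|/2$, and that $|\Gamma_{l,e}|\le2\Gamma_*+1\le3\Gamma_*$. By (1) and (6),
$$|M_{l,e}|\le\frac{4\mu}{|\Theta_e^0|}(3\Gamma_*+9\Gamma_*^2)\le\delta.$$
Since $r_l=\kappa_{\eta_l}(\lambda+3\delta)$, the continuous map
$$\Delta\mapsto\Big((\eta_{l,EE})^{-1}\{(R_l-W_l-M_l)_E-\lambda\zeta\}\Big)_l$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\Delta$. The tuple $\hat\Omega=\Omega^0+\Delta$ satisfies conclusions 2 and 3.

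We have $g_l=W_l-R_l+\Sigma_l^0\Delta_l\Sigma_l^0$. The fixed point equation gives
$$g_{l,E}=-\lambda\zeta-M_{l,E},\qquad g_{l,E^c}=(W_l-R_l)_{E^c}+\Psi_l(R_l-W_l-M_l)_E-\lambda\Psi_l\zeta.$$
The first identity is condition 1 of Lemma 1. Averaging the second gives $\|\bar g_{E^c}\|_\infty\le5\psi\delta+(1-\alpha)\lambda<\lambda$, which is condition 2. Finally, $\|g_l\|_\infty\le\psi\lambda+5\psi\delta\le2\psi\lambda\le\sigma$, which is condition 3. ∎

**Proof of Theorem 2.** Here $C$ depends only on $K_0$. The hypotheses imply $\Gamma\to\infty$ and $\delta_n\le\theta\to0$. With probability tending to one, $\max_l\|S_l-\Sigma^0_l\|_\infty\le C\delta_n$.

Consider the pairs $e=(2k-1,2k)$ with $3\le k\le p/2$. Given the odd-numbered columns of the data, the differences $S_{1,e}-S_{2,e}$ are independent centered normals. With probability tending to one, all their variances are at least $1/n$. Hence, with probability tending to one, some such pair $e_*$ has $S_{1,e_*}-S_{2,e_*}\ge\delta_n$.

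On these events, suppose that $\lambda,\mu,\hat\Omega$ have the stated properties. The matrices $\hat\Omega_l$ are block diagonal with blocks of size at most two. For large $n$, $\hat\Omega$ is therefore interior to $\mathcal D$, and $\|g_l\|_\infty\le C\delta_n$. Moreover,
$$\hat s_{12}\ge\theta\Gamma/2,\qquad0<|\hat\Theta_{12}|\le C\theta,\qquad\hat s_{34}\le C\delta_n,\qquad\hat\Theta_{34}\ge1/4.$$
Here $\hat\Theta_{12}\ne0$ because $Q(\hat\Omega)$ is finite. Stationarity gives condition 1 of Lemma 1 at both edges.

At $(1,2)$, subtracting the average over $l$ yields $2\mu\hat s_{12}/\hat\Theta_{12}^2\le C\delta_n$, so $\mu\le C$. It follows that $|M_{l,34}|\le C\delta_n$, and the equation at $(3,4)$ gives $\lambda\le C\delta_n$. Averaging the equation at $(1,2)$ now gives $2\mu\hat s_{12}^2/|\hat\Theta_{12}|^3\le C\delta_n$. Thus
$$\mu\le C\delta_n\theta/\Gamma^2=o(\delta_n^2).$$
Change $\hat\omega_{e_*}$ and its transpose from $0$ to $\delta_n(\varepsilon^2-\varepsilon,\ \varepsilon^2+\varepsilon)$. The new point lies in $\mathcal D$, and $Q$ changes by at most
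$$-\varepsilon\delta_n^2+C\varepsilon^2\delta_n^2+2\mu/\varepsilon^2.$$
For a small fixed $\varepsilon$ and large $n$ this is negative, which contradicts global optimality. ∎

**Tools for Theorem 3.** From now on, constants depend only on $L_1$ and may change from line to line. The upper bound on $\rho$ is chosen last. In particular, $n$ and $n/t$ exceed any given constant.

Fix a population, and write $\Omega,\Sigma,G$ and $\eta=\eta_\Sigma$ for its true quantities. Let $X$ have $m\ge n/4$ independent $N(0,\Sigma)$ rows, and put $W=X^TX/m-\Sigma$. Let $\Xi$ be an independent standard Gaussian element of $\mathcal M$. Let $P_a$ be the coordinate projection onto $N_a$. We use the following standard facts.

**(F1)** If $Y,Y'$ are centered Gaussian and $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ for convex $\phi$. Consequently, if $\phi$ is also 1-Lipschitz, $K\ge0$ is independent of $Y$, and $b\ge0$, then
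$$\mathbb E\phi(KY)\le\mathbb E\phi(bY)+\mathbb E\|Y\|_F\,\mathbb E(K-b)_+.$$
We have $\mathbb E\|Y\|_F\le Cp$ for $Y=\Xi$ and for $Y=G$.

**(F2)** The Maurey–Pisier inequality (Pisier, 1986) states that, for smooth integrable $F$, convex $\phi$ and an independent copy $H$ of $X$,
$$\mathbb E\phi(F(X)-\mathbb EF(X))\le\mathbb E\phi\big(\tfrac\pi2F'(X)[H]\big).$$
Its proof integrates along the arc $X\sin x+H\cos x$. It therefore allows singularities on an algebraic set of codimension at least two, which the arc almost surely avoids. If $F$ takes values in $\mathcal M$ and $K=\sup_{\|H\|_F=1}\|F'(X)[H]\|_F$, then conditioning on $X$ and using (F1) gives
$$\mathbb E\phi(F-\mathbb EF)\le\mathbb E\phi(CK\Xi).\tag{8}$$
For values in $\mathcal S$, an independent $G$ may replace $\Xi$, since $\operatorname{Cov}G\succeq2L_1^2I$.

**(F3)** Lipschitz functions of a Gaussian vector concentrate. The singular values of a standard Gaussian $m\times k$ matrix, $k\le m$, lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$. Also $\mathbb E\|\Xi\|\le C\sqrt{d+\log p}$ (Bandeira and van Handel, 2016).

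The next three lemmas are proved in Section A.2.

**Lemma 2** (Controlling $W$). *For a fixed symmetric $B$ with $\|B\|\le1/L_1$, let*
$$\tau(B)=\sup\{\langle A,WA'B\rangle:\ A,A'\in\mathcal M,\ \|A\|_F=\|A'\|_F=1\}.$$
*Then $\mathbb E(\tau(B)-C\rho)_+\le e^{-10t}$.*

**Lemma 3** (Controlling the pilot). *The matrix $\tilde\Omega$ of (2), computed from $X$, has mean $\Omega$. For convex 1-Lipschitz $\phi$ on $\mathcal M$,*
$$\mathbb E\phi(\sqrt m(\tilde\Omega-\Omega))\le\mathbb E\phi(C\Xi)+e^{-10t}.$$

For a random $Y\in\mathcal S$ and $b>0$, say that $Y$ is *$b$-dominated* if $\mathbb E\phi(Y)\le\mathbb E\phi(bG)+Ce^{-3t}$ for all convex 1-Lipschitz $\phi$.

**Lemma 4** (Controlling the linear term). *The matrix $-\sqrt m\,\eta^{-1}\Pi W$ is $(1+C\rho)$-dominated.*

**Proof of Theorem 3.** Domination is additive, without any independence. Indeed, let $Y$ be $b$-dominated, let $Y'$ be $b'$-dominated, and put $x=b/(b+b')$. By convexity,
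$$\phi(Y+Y')\le x\phi(Y/x)+(1-x)\phi(Y'/(1-x)).$$
Both terms are convex 1-Lipschitz functions of their arguments, so $Y+Y'$ is $(b+b')$-dominated. We use this rule a bounded number of times.

Consider one bracket in (3). Write $S^{(k)}=\Sigma+W$, $\Omega^{(k+1)}=\Omega+\Delta$, $\check\Sigma=\Sigma^{(k+2)}$ and $\check\eta=\eta_{\check\Sigma}$. The matrices $W,\Delta,\check\Sigma$ are independent. We have
$$S^{(k)}\Omega^{(k+1)}-I=W\Omega+(\Sigma+W)\Delta,\qquad\Delta=\check\eta^{-1}\Pi(\check\Sigma\Delta\check\Sigma).$$
So the bracket equals $\Omega-\eta^{-1}\Pi W+T\Delta+U$, where
$$TA=\check\eta^{-1}\Pi\{(\check\Sigma-\Sigma-W)A\check\Sigma\},\qquad U=-\check\eta^{-1}\Pi\{W\Omega(\check\Sigma-\Sigma)\}-(\check\eta^{-1}-\eta^{-1})\Pi W.$$
All three error terms have mean zero, by independence and Lemma 3. This proves unbiasedness.

Put $\beta=\|\check\Sigma-\Sigma\|$. Symmetrization does not increase the spectral error, and by Weyl's inequality clipping at most doubles it. Hence $\beta\le C\min\{1,\|\tilde\Omega-\Omega\|\}$, with $\tilde\Omega$ taken from fold $k+2$. Apply Lemma 3 to $\phi=(\|\cdot\|-C\sqrt{d+t})_+$ and use (F3). This gives
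$$\mathbb E(\beta-C\rho)_+\le Ce^{-10t}.\tag{9}$$

*The term $T\Delta$.* The operator norm of $T$ on $\mathcal S$ is at most $C(\beta+\tau(\check\Sigma))$. By (9) and Lemma 2, applied given $\check\Sigma$, we have $\mathbb E(\|T\|-C\rho)_+\le Ce^{-10t}$. Given $T$, the function $A\mapsto\phi(T\Pi A)$ is convex and $\|T\|$-Lipschitz. Lemma 3 and (F1) yield
$$\mathbb E\phi(\sqrt{n_l}\,T\Delta)\le\mathbb E\phi(C\|T\|G)+Ce^{-10t}\le\mathbb E\phi(C\rho G)+Cpe^{-10t}.$$
So $\sqrt{n_l}\,T\Delta$ is $C\rho$-dominated.

*The term $U$.* Let $X$ be fold $k$ and $m=m_k$. For any fixed $B$ with $\|B\|\le1$, the derivative of $X\mapsto\sqrt m\,\Pi(WB)$ is $H\mapsto m^{-1/2}\Pi(X^THB+H^TXB)$. Sum the squared entries on $E$, by columns for the first product and by rows for the second. The derivative then has norm at most
$$K_B=m^{-1/2}\big(\max_a\|XP_a\|+\max_a\|XBP_a\|\big).$$
Each matrix here has independent Gaussian rows with bounded covariance of rank at most $d$. By (F3), $\mathbb E(K_B-C)_+\le e^{-10t}$.

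Now $\|\Omega(\check\Sigma-\Sigma)\|$ and $\|\check\eta^{-1}-\eta^{-1}\|$ are at most $C\beta$. Given $\check\Sigma$, the derivative of $\sqrt{n_l}\,U$ thus has norm at most $K=C\beta(K_B+K_I)$, with $B$ determined by $\check\Sigma$. Since $\beta\le C$, (9) gives $\mathbb E(K-C\rho)_+\le Ce^{-10t}$. By (8) and (F1), $\sqrt{n_l}\,U$ is $C\rho$-dominated.

*Summation.* With the weights $m_k/n_l$, the three linear terms add up to $-\eta^{-1}\Pi(S_l-\Sigma)$. By Lemma 4 and additivity, $D_l$ is $(1+C\rho)$-dominated. The populations are independent, so we may replace $D_l$ by $(1+C\rho)G_l$ one at a time. The total additive error is at most $CLe^{-3t}\le e^{-t}$. ∎

**Proof of Corollary 1.** A seminorm $\mathcal N$ is the supremum of the linear functionals $f$ with $|f|\le\mathcal N$. Each such $f$ has Lipschitz constant at most $C\,\mathbb E|f(G)|\le C\,\mathbb E\mathcal N(G)$. Part 1 follows because $e^{-t}\le1/n\le\rho$.

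For part 2, let $f$ be linear with $f((1+C\rho)G)\sim N(0,1)$. Apply Theorem 3 to $(u(f-u)+1)_+$, which is convex and $Cu$-Lipschitz. Since $y_+\le e^{y-1}$,
$$\mathbb P(f(D)\ge u)\le e^{-u^2/2}+Cue^{-t}\le2(pL)^{-\gamma}.$$
Apply this with both signs to the entries of each $\Omega_l^\star-\Omega^0_l$ and of $\Theta^\star-\Theta^0$. There are at most $4Lp^2$ functionals. We obtain the first bound, and also
$$\|\Omega_l^\star-\Omega_l^0\|_\infty\le\vartheta/2,\qquad\|\Theta^\star-\Theta^0\|_\infty\le\vartheta/(2\sqrt L).$$
If $|y-x|\le\vartheta$, soft thresholding $y$ at $\vartheta$ gives a value within $\min\{|x|,2\vartheta\}$ of $x$. This proves the second bound. ∎

### A.2 Proof of relevant lemmas

**Proof of Lemma 2.** We compare trace moments with those of a $d\times d$ matrix, an idea of Bandeira and van Handel (2016). The bound (10) is in the spirit of Buchholz (2001).

We may assume $\|B\|\le1$. Reading $A$ and $A'$ row by row shows that $\tau(B)=\|Z(W)\|$, where
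$$Z(\xi)=\sum_{a,b}\xi_{ab}\,e_ae_b^T\otimes P_aBP_b.$$
Let $X'$ be an independent copy of $X$. The matrices $V_\pm=(X\pm X')/\sqrt2$ are independent copies of $X$, and $X^TX-X'^TX'=V_+^TV_-+V_-^TV_+$. Jensen's inequality and two applications of (F1) give, for every integer $k\ge1$,
$$\mathbb E\tau(B)^{2k}\le(C/m)^{2k}\,\mathbb E\operatorname{tr}(ZZ^T)^k.$$
Here $Z=Z(\xi)$ and $\xi=V_1^TV_2$, with $V_1,V_2$ independent standard Gaussian $m\times p$ matrices. Expanding the trace,
$$\mathbb E\operatorname{tr}(ZZ^T)^k=\sum_{a_1,b_1,\dots,a_k,b_k}\mathbb E\Big[\prod_{j=1}^k\xi_{a_jb_j}\xi_{a_{j+1}b_j}\Big]\operatorname{tr}(P_{a_1}BP_{b_1}B\cdots P_{a_k}BP_{b_k}B),$$
with $a_{k+1}=a_1$.

By Wick's formula, the expectation is a sum over pairs $\pi$ of pairings, one for the factors from $V_1$ and one for those from $V_2$. The term for $\pi$ is a weight $w_\pi\ge0$ times an indicator. The weight counts the compatible row indices and does not depend on $p$. The indicator says that $(a_1,b_1,\dots,a_k,b_k)$ is constant on the blocks of a partition determined by $\pi$. Let $h(\pi)$ be the number of blocks.

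We claim that, for every partition of $\{1,\dots,2k\}$ into $h$ blocks,
$$\Big\|\sum_{i\text{ constant on blocks}}P_{i_1}BP_{i_2}B\cdots P_{i_{2k}}B\Big\|\le d^{\,h}.\tag{10}$$
To see this, attach an auxiliary tensor factor $\mathbb R^p$ to each block. At position $j$, define an operator $O_j$ acting on the original space and on the factor of the block containing $j$. It is
$$\sum_aP_a\otimes e_1e_1^T,\qquad\sum_aP_a\otimes e_1e_a^T,\qquad\sum_aP_a\otimes e_ae_a^T\qquad\text{or}\qquad\sum_aP_a\otimes e_ae_1^T,$$
according as $j$ is the only, the first, an intermediate or the last position of its block. Since $E$ is symmetric, $\sum_aP_a\preceq dI$. The four norms are therefore at most $d$, $\sqrt d$, $1$ and $\sqrt d$, so each block contributes at most $d$. The ordered product $\prod_jO_j(B\otimes I)$ equals the sum in (10) tensored with $(e_1e_1^T)^{\otimes h}$. This proves (10).

Let $\xi_d$ be defined like $\xi$, with $d$ columns in place of $p$. The same Wick expansion gives
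$$\mathbb E\operatorname{tr}(ZZ^T)^k\le p\sum_\pi w_\pi d^{\,h(\pi)}=p\,\mathbb E\operatorname{tr}(\xi_d\xi_d^T)^k\le pd\,\mathbb E\|\xi_d\|^{2k}.$$
Given its second factor $V_2$, the matrix $\xi_d$ has the law of a standard Gaussian $d\times d$ matrix times $(V_2^TV_2)^{1/2}$. By (F3),
$$(\mathbb E\|\xi_d\|^{2k})^{1/2k}\le C\sqrt{(d+k)(m+k)}.$$
With $k=\lceil5t\rceil$ we obtain $(\mathbb E\tau(B)^{2k})^{1/2k}\le C_0\rho$. Finally, for $x=eC_0\rho\le1$,
$$\mathbb E(\tau(B)-x)_+\le x^{1-2k}\,\mathbb E\tau(B)^{2k}\le e^{-10t}.\qquad∎$$

**Proof of Lemma 3.** Column $i$ of $\Omega$ is supported on $N_i$, where it equals $(\Sigma_{N_iN_i})^{-1}e_i$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\tilde\Omega=\Omega$. The map $X\mapsto\tilde\Omega$ is smooth except where some $X_{N_i}$ loses rank, a set of codimension at least $m-d+1\ge2$. Let $K$ be the norm of its derivative. In view of (8), we need to show that $K\le C/\sqrt m$ outside a very small event.

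Let $\chi$ be the largest distance from $1$ of a singular value of any of the matrices $m^{-1/2}X_{N_i}(\Sigma_{N_iN_i})^{-1/2}$. It is a $C/\sqrt m$-Lipschitz function of $X$. By (F3), $\mathbb E\chi\le C\rho$ and $\mathbb P(\chi\ge1/2)\le e^{-cm}$. Put
$$J=\|\tilde\Omega\|+m^{-1/2}\max_a\|X\tilde\Omega P_a\|.$$
The trace of a standard inverse Wishart matrix is a sum of reciprocals of chi-square variables. It follows that $K$ and $J$, like $\chi$, have fourth moments at most $(pm)^C$.

*Step 1: $J$ controls $K$.* Differentiating (2), with $\tilde\omega_i$ extended by zeros,
$$\tilde\omega_i'[H]=-(X_{N_i}^TX_{N_i})^{-1}\big(H_{N_i}^TX\tilde\omega_i+X_{N_i}^TH\tilde\omega_i\big).$$
If $H_a$ denotes column $a$ of $H$, then
$$\sum_i\|H_{N_i}^TX\tilde\omega_i\|^2=\sum_a\|H_a^TX\tilde\Omega P_a\|^2\le mJ^2\|H\|_F^2,\qquad\sum_i\|H\tilde\omega_i\|^2\le J^2\|H\|_F^2.$$
Therefore
$$K\le CJ/\sqrt m\quad\text{on }\{\chi\le1/2\}.\tag{11}$$

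*Step 2: $J$ has bounded mean.* By (8) and (F3), $\mathbb E\|\tilde\Omega\|\le C+C\sqrt{d+t}\,\mathbb EK$. The matrix $X\tilde\Omega$ is odd in $X$, so it has mean zero. By (F2),
$$\mathbb E\max_a\|X\tilde\Omega P_a\|\le C\,\mathbb E\max_a\|H\tilde\Omega P_a\|+C\,\mathbb E\max_a\|X\tilde\Omega'[H]P_a\|.$$
Given $X$, the first maximum has mean at most $C\sqrt m\|\tilde\Omega\|$, by (F3). By (F1), the second has conditional mean at most $CK\,\mathbb E_\Xi\max_a\|X\Xi P_a\|$.

Put $x=\max_i\|X_{N_i}\|\le C\sqrt m(1+\chi)$. For a unit vector $y$, the Gaussian vector $X\Xi y$ has conditional covariance $\sum_iy_i^2X_{N_i}X_{N_i}^T$. This has norm at most $x^2$ and trace at most $dx^2$. Take a $1/2$-net of at most $5^d$ points in the unit sphere of each $\mathbb R^{N_a}$. Gaussian concentration then gives $\mathbb E_\Xi\max_a\|X\Xi P_a\|\le Cx\sqrt{d+t}$.

Combine these bounds, using (11) on $\{\chi\le1/2\}$ and Hölder's inequality on its complement:
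$$\mathbb EJ\le C+C\sqrt{d+t}\,\mathbb E[K(1+\chi)]\le C+C\rho\,\mathbb EJ+(pm)^Ce^{-cm}.$$
Since $\mathbb EJ$ is finite and $\rho$ is small, $\mathbb EJ\le C_0$ for a constant $C_0$.

*Step 3: concentration.* For $A\in\mathcal M$ we have $\|XA\|_F\le x\|A\|_F$. So on $\{\chi<1/2\}$, the local Lipschitz constant of $J$ is at most
$$K+m^{-1/2}(J+xK)\le CJ/\sqrt m.$$
Define $f=\min\{1,\max(2\chi,\,J/(4C_0))\}$, with $f=1$ on the singular set. This function is continuous. It is locally $C/\sqrt m$-Lipschitz on $\{f<1\}$ and constant elsewhere, so it is globally $C/\sqrt m$-Lipschitz. Since $\mathbb Ef\le C\rho+1/4\le1/2$, concentration gives $\mathbb P(f=1)\le e^{-cm}$.

On $\{f<1\}$, (11) gives $\sqrt mK\le C$. Thus $\mathbb E(\sqrt mK-C)_+\le(pm)^Ce^{-cm}$. The lemma follows from (8) and (F1), because $\log p\le t$ and $m/t$ is large. ∎

**Proof of Lemma 4.** We use Gaussian interpolation with a Stein kernel, as in Nourdin, Peccati and Viens (2014). Put $Y=-\sqrt m\,\eta^{-1}\Pi W$. For $x\sim N(0,\Sigma)$, symmetric $A$ and smooth $f$, integration by parts gives
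$$\mathbb E[(x^TAx-\operatorname{tr}A\Sigma)f(x)]=\mathbb E\langle\Sigma Ax,\nabla f(x)\rangle.$$
Apply this to each row of $X$. For $A\in\mathcal S$ and smooth $f$ on $\mathcal S$ with bounded gradient, we obtain
$$\mathbb E[\langle Y,A\rangle f(Y)]=\mathbb E\langle\mathcal TA,\nabla f(Y)\rangle,$$
where the self-adjoint random operator $\mathcal T$ on $\mathcal S$ is defined by
$$\langle\mathcal TA,A'\rangle=2\operatorname{tr}\{(\eta^{-1}A)\,\Sigma\,(\eta^{-1}A')(\Sigma+W)\}.$$
Thus $\|\mathcal T-2\eta^{-1}\|\le C\tau(\Sigma)$. Choose $C_1$ large, and let $\mathcal C=2(1+C_1\rho)^2\eta^{-1}$. By Lemma 2, $\mathcal T-\mathcal C\preceq\nu I$ for a random variable $\nu\ge0$ with $\mathbb E\nu\le Ce^{-10t}$.

By mollification, we may assume that the convex 1-Lipschitz function $\phi$ is smooth with bounded Hessian. Let $V\sim N(0,\mathcal C)$ be independent of $X$, and put $Y_s=\sqrt s\,Y+\sqrt{1-s}\,V$. Since $\nabla^2\phi\succeq0$,
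$$\frac{d}{ds}\mathbb E\phi(Y_s)=\tfrac12\mathbb E\operatorname{tr}\{\nabla^2\phi(Y_s)(\mathcal T-\mathcal C)\}\le\tfrac12\mathbb E[\nu\operatorname{tr}\nabla^2\phi(Y_s)].$$
Integration by parts in $V$ gives
$$\mathbb E_V\operatorname{tr}\nabla^2\phi(Y_s)=(1-s)^{-1/2}\,\mathbb E_V\langle\mathcal C^{-1}V,\nabla\phi(Y_s)\rangle\le Cp(1-s)^{-1/2}.$$
Integrating over $s\in(0,1)$ yields $\mathbb E\phi(Y)\le\mathbb E\phi(V)+Cpe^{-10t}$. Since $V$ has the law of $(1+C_1\rho)G$, the lemma follows. ∎
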